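# A Source-by-Source Ceiling for Certifying f-Mutual Information from Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism that pays agents by the f-mutual information of their reports has to establish that information from finitely many tasks. Known results cap every distribution-free lower confidence bound computed from a histogram of $N$ report pairs at the information carried by order $N^2$ symbols. We replace this universal cap with a ceiling for each source. Up to an arbitrarily small multiple of the old cap, a histogram certifies only the information that remains after all reports of probability below $N^{-3/2-\eta}$ are merged, for any fixed $\eta>0$. If a fraction $\gamma$ of the tasks may be manipulated, the threshold rises to $N^{-1-\eta}\sqrt{\gamma+1/N}$, and its exponent is optimal. For small constant $\gamma$, the ceiling is attained on every source, up to the slack in the threshold. The same characterization holds without manipulation when reports contain a few randomly worded tokens. For ergodic token streams this gives an all-or-nothing scaling law, with the transition at the larger of the two entropy rates.

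## 1. Introduction

Mutual information is an attractive reward when no ground truth is available, because garbling a report cannot increase it. An overseer, however, sees only samples. Theorem 4.7 of *Implementability of Information Elicitation Mechanisms with Pre-Trained Language Models* (Anonymous, n.d.) limits what their histogram can certify. In the form proved by Robertson & Koyejo (2026), any distribution-free lower bound $B$ at confidence $1-\delta$ satisfies, with probability at least $1-\delta-1/k$,

$$B\le \Phi_f(2kN^2),\qquad \Phi_f(M):=\frac{f(M)}{M}+\Big(1-\frac1M\Big)f(0).\tag{1}$$

The right side does not involve the source. It says nothing about a source with less than $2\ln N$ nats of Shannon information. For total variation it tends to the largest possible value.

We show that rare reports earn essentially no credit, however informative they are. Our contributions are:

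- We prove a ceiling for every source that contains (1), under the same hypotheses and with the same probability, for large $N$. It can be near zero when the true information is large (Theorem 4.2).
- We find the optimal exponent of the rarity threshold as a function of the manipulation rate (Theorem 4.2 and Proposition 4.5).
- We match the ceiling on every source under a small constant manipulation rate, and on every freely worded source with no manipulation (Theorems 4.3 and 4.4).
- We derive a sharp scaling law for implementability (Corollary 4.6).

## 2. Background and Related Work

**Limits on Measuring Information:** McAllester & Stratos (2020) proved the Shannon case of (1), with a slightly larger failure probability, by a birthday argument. Anonymous (n.d.) extended the argument to general $f$. Robertson & Koyejo (2026) give the form (1), which includes the $f(0)$ term, and argue from it in favor of total variation. These are the closest earlier results. Hernández (2026) studies partial identification of the information between a sparse categorical feature and a binary label.

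**Label-Invariant Testing:** Hiding a distribution by matching collision moments is a standard method (Raskhodnikova et al., 2009; Valiant, 2011; Wu & Yang, 2016). Batu & Canonne (2017) showed that testing uniformity on an unknown support of size $M$ takes order $M^{2/3}$ samples. Our exponent $3/2$ has the same origin in triple collisions, and Proposition 4.5 adapts their test. Canonne et al. (2022) determine the cost of tolerance in identity and closeness testing up to a logarithmic factor.

**Information Elicitation Mechanisms:** Payments by f-mutual information are due to Kong & Schoenebeck (2019). Aznag et al. (2026) ask which information measures have unbiased estimators from a given number of tasks, a different requirement from a confidence bound.

**Contribution:** For an arbitrary joint source, rows and columns interact, so moments cannot be matched one symbol at a time. We construct a surrogate that matches pair collisions while erasing almost all rare reports. We control larger collisions by a cluster expansion in the style of Kotecký & Preiss (1986) and Dobrushin (1996), carried out in a convolution algebra as in Le Cam (1960).

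## 3. Information Elicitation Mechanisms

### 3.1. Notation and Setting

A *source* $P$ is the law of a pair of reports $(X,Y)$ on countable alphabets. Values of $X$ are *rows*, values of $Y$ are *columns*, and both are *symbols*. A *cell* is a row and a column, which are its two *ends*.

The overseer draws $S\sim P^N$. As in Robertson & Koyejo (2026), the *histogram* $\mathcal H(S)$ is the contingency table up to separate relabelings of rows and columns. Our ceilings also cover every coarser statistic.

### 3.2. Mechanism Definition

Let $f:[0,\infty)\to\mathbb R$ be continuous and convex with $f(1)=0$. The intended payment is

$$I_f(P)=\sum_{x,y}P_X(x)P_Y(y)\,f\!\left(\frac{P(x,y)}{P_X(x)P_Y(y)}\right).$$

We call the argument of $f$ the *density ratio*. Shannon information $I$ has $f(t)=t\ln t$ and $\Phi_f(M)=\ln M$.

A *certificate* is a possibly randomized function $B$ of $\mathcal H(S)$ such that $\Pr_{S\sim Q^N}[B\le I_f(Q)]\ge1-\delta$ for every source $Q$.

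We model manipulation as in Huber (1964), by the set
$$\mathcal N_\gamma(P)=\{(1-\gamma)P+\gamma R: R\text{ a source}\}.$$
Since $\mathcal N_0(P)=\{P\}$, the case $\gamma=0$ is the setting of (1).

### 3.3. Merging Rare Reports

Number the rows $1,2,\dots$ by decreasing probability. For $0<\tau\le1$, put $X^\tau=\min(X,j)$, where $j$ is the largest index for which each of the $j$ values of $\min(X,j)$ has probability at least $\tau$. This merges all rows of probability below $\tau$. If they total less than $\tau$, it also merges them with the least likely remaining row. Define $Y^\tau$ likewise, and let $P^\tau$ be the law of $(X^\tau,Y^\tau)$.

## 4. Theoretical Analysis

### 4.1. Basic Results

**Proposition 4.1.** *The function $\Phi_f$ is nondecreasing. A source with density ratio at most $M$ has $I_f\le\Phi_f(M)$. The quantity $I_f(P^\tau)$ is nonincreasing in $\tau$ and is at most $\min\{I_f(P),\Phi_f(1/\tau)\}$.*

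*Proof.* The number $\Phi_f(M)$ is the value at $1$ of the chord of $f$ over $[0,M]$, and the density ratio has mean $1$ under $P_XP_Y$. This gives the first two claims. The last follows from data processing and from the bound $1/\tau$ on the density ratio of $P^\tau$. □

### 4.2. Limitations of Sample-Based Estimation

Our main result is the following. The remaining proofs are in Appendix A.

**Theorem 4.2.** *Fix $f$, $k\ge1$ and $\varepsilon,\eta>0$, and let $N\ge N_0(f,k,\varepsilon,\eta)$. Let $B$ be any certificate, $P$ any source and $\gamma\in[0,1]$. Put*

$$\tau=N^{-1-\eta}\sqrt{\gamma+1/N}.$$

*There is $P'\in\mathcal N_\gamma(P)$ such that, with probability at least $1-\delta-1/k$ over $S\sim (P')^N$,*

$$B\le\min\big\{\Phi_f(2kN^2),\ I_f(P^\tau)+\varepsilon\,\Phi_f(2kN^2)\big\}.\tag{2}$$

*In particular, (2) holds under $P$ itself with $\tau=N^{-3/2-\eta}$. For Shannon information, the term $\varepsilon\Phi_f(2kN^2)$ can be replaced by $\varepsilon$.*

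For bounded measures such as total variation, the error is also an arbitrarily small constant. Suppose that all reports of one agent have probability below $N^{-3/2-\eta}$. Then $I_f(P^\tau)=0$, so no fixed positive amount of Shannon or total variation information can be certified.

The proof of (1) alters only symbols that never repeat in the sample. The symbols erased here may repeat polynomially often, and we must reproduce those repetitions. We do so using a small amount of probability mass. The remaining discrepancy comes almost entirely from collisions of three or more samples. It is invisible when $\gamma<1/N$, and otherwise the manipulated tasks cancel it.

For constant $\gamma$ the threshold is of order $N^{-1-\eta}$. The next theorem matches this on every source.

**Theorem 4.3.** *Fix $f$ and $\varepsilon,\delta>0$. There are $\gamma,C>0$ such that the following holds for all large $N$, with $\tau=C\ln N/N$. For every source $P$ there is a certificate that, under every $P'\in\mathcal N_\gamma(P)$, satisfies*
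$$B\ge I_f(P^\tau)-\varepsilon\Phi_f(N)$$
*with probability at least $1-\delta$.*

Random wording has the same effect as manipulation. Fix a law $q$ on a finite set whose positive probabilities are not all equal. A source has *$\ell$ tokens of free wording* if $X=(X_0,U)$ and $Y=(Y_0,V)$, where $(X_0,Y_0)$ is arbitrary and $U,V\sim q^{\otimes\ell}$ are independent of it and of each other. Such wording leaves $I_f$ unchanged.

**Theorem 4.4.** *Fix $f,k,\varepsilon,\eta$ and $q$. There is a constant $\ell$ such that the following holds for all large $N$. For every certificate and every source $P$ with $\ell$ tokens of free wording, (2) holds with $\tau=N^{-1-\eta}$, with probability at least $1-\delta-1/k$ under $P$ itself.*

For general sources, the exponent in Theorem 4.2 is optimal at each polynomial manipulation rate.

**Proposition 4.5.** *Fix $0<a\le1$, $1<c<1+a/2$ and $\varepsilon,\delta>0$. Let $\gamma=N^{-a}$, and let $P$ make $X=Y$ uniform on $M=\lceil N^c\rceil$ symbols. For large $N$, some Shannon certificate is at least $(1-\varepsilon)\ln M$ with probability $1-o(1)$ under every member of $\mathcal N_\gamma(P)$.*

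This source has $I(P^\tau)=0$ for every $\tau>1/M$. Hence Theorem 4.2 fails for every negative $\eta$. The case $a=1$ also covers $\gamma=0$.

### 4.3. Scaling Law and Implementability

**Corollary 4.6.** *Let the reports be the first $\ell$ tokens of a jointly stationary ergodic pair of finite-alphabet processes. Let $h$ be the larger of their entropy rates, $\iota$ their mutual information rate, and $N=\lceil e^{R\ell}\rceil$ with $R>0$. Fix $\varepsilon,\delta>0$ and $k\ge1$, and let $\ell$ be large. For Shannon certificates:*

1. *If $R<2h/3$, every certificate is at most $\varepsilon\ell$ with probability at least $1-\delta-1/k$.*
2. *If $R<h$, the same bound holds under some member of $\mathcal N_\gamma(P)$, where $\gamma=e^{-c\ell}$ for any fixed $0<c<2(h-R)$. It holds under $P$ itself if every token carries a token of free wording.*
3. *If $R>h$, some certificate is at least $(\iota-\varepsilon)\ell$ with probability at least $1-\delta$, even under a small constant manipulation rate.*

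Bound (1) allows the certified rate to grow gradually, as $\min(\iota,2R)$. With free wording or slight manipulation, it instead jumps from $0$ to $\iota$ at $R=h$.

## 5. Examples

**Private detail.** Two agents share a uniform symbol from $N^{1/2}$ values, and each appends a private uniform symbol from $N^{1.1}$ values. The Shannon information is $\frac12\ln N$ and the total variation information tends to $1$. Bound (1) exceeds the true value in both cases. By Theorem 4.2 with $\gamma=0$, both certified values tend to $0$.

**Reports of varying length.** Both agents report the same uniform bit string, whose length is uniform on $\{1,\dots,\lceil2\log_2N\rceil\}$. For $\tau=N^{-t}$ with $0<t\le2$, we have $I(P^\tau)=(t^2/4+o(1))\ln N$.

| Quantity | Coefficient of $\ln N$ |
|---|---|
| Earlier ceiling (1) | $2$ |
| True information | $1$ |
| Our ceiling, no manipulation | $9/16$ |
| Our ceiling, $\gamma=N^{-1/2}$ | $25/64$ |
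| Our ceiling, constant $\gamma$ (attained as $\gamma\downarrow0$) | $1/4$ |

*Table 1. Ceilings for reports of varying length.*

## 6. Conclusions and Limitations

A histogram certifies the information in common reports and essentially nothing else. Bounded divergences do not avoid this limit. To credit rare reports, an overseer must read their content, for example with a pre-trained model.

Our results are asymptotic and leave a factor $N^\eta$ in the threshold. Without manipulation or free wording, we prove that the exponent is optimal, but we do not match the ceiling on each source. For fast-growing $f$, such as $\chi^2$, the error term in (2) dominates, and the gain over (1) is only an arbitrarily large constant factor. The certificate of Theorem 4.3 is valid for all sources, but it is tuned to $P$ and uses exhaustive search.

## References

Anonymous. Implementability of information elicitation mechanisms with pre-trained language models. Manuscript submitted to ICML, n.d.

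Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. Sample complexity of peer prediction. *EC*, 2026.

Batu, T. and Canonne, C. L. Generalized uniformity testing. *FOCS*, 2017.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.

Dobrushin, R. L. Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Series 2*, 177, 1996.

Hernández, D. G. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578, 2026.

Huber, P. J. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

Kong, Y. and Schoenebeck, G. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC*, 7, 2019.

Kotecký, R. and Preiss, D. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103, 1986.

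Le Cam, L. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

Robertson, Z. and Koyejo, S. Let's measure information step-by-step: AI-based evaluation beyond vibes. *TMLR*, 2026. arXiv:2508.05469.

Sason, I. and Verdú, S. f-divergence inequalities. *IEEE Transactions on Information Theory*, 62, 2016.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

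Valiant, P. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 2011.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

## A. Omitted Proofs

By Proposition 4.1 we may assume $\eta\le1/4$. In Sections A.1–A.5, asymptotic estimates are uniform over sources and certificates.

### A.1. Two Comparison Lemmas

We allow sources to use a *blank* symbol $*$ on either side. Each occurrence of $*$ enters the histogram as a fresh symbol, while $I_f$ treats $*$ as one symbol. Certificates remain valid for such sources. Indeed, replacing $*$ by an independent uniform choice among many new symbols preserves $I_f$, and the histogram laws converge as their number grows. Symbols other than $*$ are called *ordinary*.

Adding a multiple of $t-1$ to $f$ changes neither $I_f$ nor $\Phi_f$. So we may assume that, for a nonnegative measure $\mu$,

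$$f(z)=\int_{(0,1]}(t-z)_+\,\mu(dt)+\int_{(1,\infty)}(z-t)_+\,\mu(dt).$$

Put $E_t(P)=\sum(P-tP_XP_Y)_+$. Summing over cells gives the standard representation (see Sason & Verdú, 2016)

$$I_f(P)=\int\big[E_t(P)-(1-t)_+\big]\,\mu(dt).$$

The integrand is nonnegative, and it is at most $t$ when $t\le1$. Define

$$\Delta(u,M)=12u\,\Phi_f(M)+\int_{(0,1]}\min(t,3u)\,\mu(dt).$$

For $M\ge2$ we have $\int_{(0,1]}t\,d\mu=f(0)\le2\Phi_f(M)$. By dominated convergence, there is $u_0=u_0(f,\varepsilon)\in(0,1)$ such that

$$\Delta(u,M)\le\varepsilon\Phi_f(M)\qquad(u\le u_0,\ M\ge2).\tag{3}$$

**Lemma A.1.** *Let $P$ have density ratio at most $3M/4$. Suppose each marginal of $Q$ is within $u$ of that of $P$ in total variation. Suppose also that $Q(\Gamma_t)\ge P(\Gamma_t)-u$ for every set $\Gamma_t=\{P>tP_XP_Y\}$. Then $I_f(P)\le I_f(Q)+\Delta(u,M)$.*

*Proof.* Let $\phi=\mathbf 1_{\Gamma_t}\min(1,P_X/Q_X)\min(1,P_Y/Q_Y)$, where a factor with zero denominator equals $1$. Then $\sum\phi Q\ge Q(\Gamma_t)-2u$ and $\sum\phi Q_XQ_Y\le (P_XP_Y)(\Gamma_t)$. Since $0\le\phi\le1$,

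$$E_t(Q)\ge\sum\phi\,(Q-tQ_XQ_Y)\ge E_t(P)-3u.$$

So the integrand for $P$ exceeds that for $Q$ by at most $\min(t,3u)$ on $(0,1]$ and by at most $3u$ on $(1,3M/4]$. It vanishes beyond $3M/4$. Finally, $\mu((1,3M/4])\le4f(M)/M\le4\Phi_f(M)$. □

**Lemma A.2.** *Let $\tilde P$ have at most $2N^{7/4}$ ordinary symbols, and let $\mathrm{TV}(Q,\tilde P)\le u$. Under $Q$, with probability at least $1-\delta-2/(3k)$,*

$$B\le\min\big\{\Phi_f(2kN^2),\ I_f(\tilde P)+\Delta(2u+2N^{-1/4},2kN^2)\big\}.$$

*Proof.* Put $M=3kN^2/2$. Mix $Q$ with weight $1/M$ on $(*,*)$, and then blank every symbol of probability below $1/M$. The resulting source $Q'$ has density ratio at most $M$.

Mixing changes the histogram law by at most $N/M$. Blanking matters only if a blanked symbol repeats, which has probability at most $2\binom N2/M$. These errors sum to $2/(3k)$.

Cells with an ordinary symbol that $\tilde P$ does not use have $Q$-mass at most $u$. Therefore
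$$\mathrm{TV}(Q',\tilde P)\le2u+(2N^{7/4}+1)/M\le2u+2N^{-1/4}.$$
Apply validity at $Q'$, Proposition 4.1 and Lemma A.1. □

### A.2. Proof of Theorem 4.2

We fix parameters, prove five lemmas, and then combine them.

We may assume that $P$ has finite support. Merging a sufficiently remote tail on each side leaves $P^\tau$ unchanged. It also changes the sample law of every mixture $(1-\gamma)P+\gamma R$ by $o(1)$.

Let $J$ be a large integer depending on $f$ and $\varepsilon$, and let $\theta=\eta/(12J)$. By pigeonhole, one of the values $\sigma=\tau N^{6\theta j}$, $1\le j\le J$, has this property: the symbols whose probability lies in the *window* $[\sigma N^{-6\theta},\sigma)$ have total probability at most $2/J$. Symbols of probability at least $\sigma$ are *heavy*, and the other symbols of $P$ are *light*. There are at most $2/\sigma$ heavy symbols. Set

$$n=2N,\qquad\Lambda=(\ln N)^2,\qquad\kappa=(\ln N)^{-4},\qquad\rho=N^{-4},$$
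$$L=1+\kappa^{-1}\ln(1/\rho),\qquad\alpha=\tfrac12(2L)^{-1/\theta},\qquad b=\sigma/\kappa.$$

The quantities $\Lambda,1/\kappa,L,1/\alpha$ are all $N^{o(1)}$. Since $\sigma\le\tau N^{\eta/2}$,

$$n\sigma\le3N^{-\eta/2},\qquad n^3\sigma^2\le8N^{-\eta}(\gamma N+1).\tag{4}$$

Let $P_b$ be $P$ with extra mass $b$ on $(*,*)$. We write $|Q|$ for the total signed mass of a measure $Q$, and $P(v)$ for the marginal probability of a symbol $v$.

**The algebra of tables.** A *table* is a finite bipartite multigraph without isolated vertices, in which some vertices are labeled by distinct heavy symbols of their side. Tables are taken up to isomorphisms preserving sides and labels. The product of two tables is their disjoint union with equal labels identified.

Let $|F|$ be the number of edges of $F$. For $w\ge1$, the real sums $z=\sum_Fz_FF$ with

$$\|z\|_w=\sum_F|z_F|\,w^{|F|}<\infty$$

form a commutative Banach algebra. Its unit is the empty table.

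A multiset $m$ of cells gives a table $[m]$: make each blank a fresh vertex and forget all labels that are not heavy. For a finitely supported signed measure $Q$, put, in multi-index notation,

$$Z(Q)=\sum_m\frac{(nQ)^m}{m!}[m],\qquad\mathcal L(Q)=e^{-n|Q|}Z(Q).$$

If $Q\ge0$, then $\mathcal L(Q)$ is the law of the table of a Poisson sample with intensity $nQ$. If $Q$ and $Q'$ share only heavy symbols and blanks, then $\mathcal L(Q+Q')=\mathcal L(Q)\mathcal L(Q')$.

**Lemma A.3.** *Consider finitely many items $i$, each with a weight $\lambda_i\ge0$ and at most two sites. Suppose every site $v$ has load $\lambda(v):=\sum_{i\ni v}\lambda_i\le1/12$. For each multiset $m$ of items, let $z(m)$ lie in a commutative unital Banach algebra. Assume that $z(0)=1$, that $\|z(m)\|\le\lambda^m$, and that $z(m+m')=z(m)z(m')$ whenever $m$ and $m'$ share no site. Then*
$$\sum_m z(m)/m!=e^\nu\quad\text{for some $\nu$ with}\quad\|\nu\|\le16\sum_i\lambda_i.$$

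*Proof.* An item without sites contributes a factor $e^{z(i)}$, so assume there are none. For a set $W$ of sites, let $Z_W$ be the sum over multisets whose sites lie in $W$. We show by induction on $|W|$ that, for $v\in W$,

$$Z_W=Z_{W\setminus v}(1+y)\quad\text{with}\quad\|y\|\le4\lambda(v)\le1/3.$$

Separating the connected component at $v$ gives

$$Z_W=Z_{W\setminus v}+\sum_C\frac{z(C)}{C!}Z_{W\setminus V(C)}.$$

Here $C$ ranges over nonempty multisets that are connected through shared sites and whose site set satisfies $v\in V(C)\subseteq W$. Such a multiset has $|V(C)|\le|C|+1$. By induction, $Z_{W\setminus V(C)}$ equals $Z_{W\setminus v}$ times an element of norm at most $2^{|C|}$. So we can take $\|y\|\le\sum_C(2\lambda)^C/C!$.

To bound this sum, draw independent Poisson numbers of items with means $4\lambda_i$. The component at $v$ equals $C$ with probability at least
$$\frac{(4\lambda)^C}{C!}e^{-|V(C)|/3}\ge\frac{(2\lambda)^C}{C!}.$$
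These events are disjoint, and each requires drawing an item at $v$. The sum is therefore at most $4\lambda(v)$, which completes the induction.

Now add the sites one at a time and use $\|\ln(1+y)\|\le2\|y\|$. □

**Choosing what to keep.** A cell of $P$ is *inner* if both ends are light. Let $s_v$ be the inner mass at a light symbol $v$. We will choose a set $K$ of light symbols, and a set $E$ of inner cells that each have an end in $K$. Relative to these sets:

- a light symbol outside $K$ is *free*;
- an inner cell outside $E$ with a free end is *open*;
- a symbol in $K$, or an end of a cell in $E$, is *touched*;
- for free $v$, $\beta_v$ is the fraction of $s_v$ that lies on $E$, with $\beta_v=0$ if $s_v=0$.

Write $P(v,h)$ for the mass of the cell joining $v$ and $h$, in either orientation.

**Lemma A.4.** *We can choose $K$ and $E$ so that at most $N^{5\theta}/\sigma$ symbols are touched and:*

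*(a) for heavy $h$ and free $v$, $P(v,h)\le\max\{\rho,\ \alpha\kappa\sum_{u\text{ free}}P(u,h)\}$;*

*(b) for $x\in K$ and an open cell $e$ at $x$, $P(e)\le\max\{\rho,\ \kappa\cdot(\text{open mass at }x)\}$;*

*(c) $\beta_v\le1-\alpha$ for every free $v$.*

*Proof.* Start with empty sets and repair violations one at a time. For (a) or (c), add $v$ to $K$. For (b), add $e$ to $E$ and say that $x$ *owns* $e$. The process stops because the support is finite.

A repair of (a) at $h$ multiplies the sum in (a) by at most $1-\alpha\kappa$. That sum never increases, and it exceeds $\rho$ before each such repair. So the number $n_1$ of symbols added through (a) is at most $2L/(\alpha\sigma)$. In the same way, each symbol owns at most $L$ cells.

Suppose $v$ is added through (c). Charge to $v$ the cells of $E$ at $v$ at that moment. Their total mass $\phi$ exceeds $s_v/2$, and every cell that $v$ later owns has mass below $\alpha s_v\le2\alpha\phi$. Hence

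$$\sum_{e\text{ owned by }v}P(e)^\theta\le L(2\alpha\phi)^\theta=\tfrac12\phi^\theta\le\tfrac12\sum_{e\text{ charged to }v}P(e)^\theta.$$

A cell can be charged only to the end that does not own it, so it is charged at most once. Thus $\Psi=\sum_{e\in E}P(e)^\theta$ satisfies $\Psi\le Ln_1+\Psi/2$. Cells of $E$ have mass above $\rho$, which gives $|E|\le2Ln_1N^{4\theta}$. The number of touched symbols is at most $n_1+2|E|\le N^{5\theta}/\sigma$. □

**The surrogate.** Obtain $Q_0$ from $P_b$ by two operations. In each open cell, blank the free ends. In each cell joining a free $v$ to a heavy symbol, blank $v$ on a fraction $1-\beta_v$ of the mass. Only touched light symbols remain in $Q_0$.

We restore the lost collisions with small measures called *gadgets*. Each gadget $g$ has its own new symbols and a coefficient $c_g$.

- **An open cell $e$** has a gadget $g_e$ with coefficient $1$. It contains the cell $e$, with mass $P(e)$ and with each free end $v$ replaced by a new symbol. That new symbol is also joined to each heavy $h$ with mass $P(v,h)P(e)/s_v$.
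- **A free column $v$** has a gadget $g_v$ with one new column. This column is joined to each heavy row $h$ with mass $P(v,h)$. It is joined to each row $x\in K\cup\{*\}$ with mass $s_vQ_0(x,*)/W$, where
$$W=\sum_{\text{rows }x\in K\cup\{*\}}Q_0(x,*)=b+\sum_{\text{free columns }u}(1-\beta_u)s_u.$$
The coefficient is
$$c_v=1-\beta_v^2-\sum_{\text{open }e\ni v}(P(e)/s_v)^2,\qquad\text{so}\quad 0\le c_v\le\min\{1,2(1-\beta_v)\}.$$
- **A free row** has the symmetric gadget.

We have $|g_v|=P(v)$ and $|g_e|\le\sum_{\text{free }v\in e}P(v)P(e)/s_v$. Thus $|g|\le2\sigma$ for each gadget, and $\sum_g|g|\le4$.

Let $\bar g$ be $g$ with its new symbols blanked. With independent $\xi_g\sim\mathrm{Bernoulli}(c_g/\Lambda^2)$, define the random signed measure

$$Q=Q_0+\Lambda\sum_g\xi_g\,(g-\bar g).$$

Then $|Q|=|P_b|$ and $\mathbb E\|Q-Q_0\|_1\le8/\Lambda$.

**Lemma A.5.** *Put $w_0=N^{\eta/6}$. Then $\mathcal L(P_b)=e^\nu\,\mathbb E\mathcal L(Q)$ for some $\nu$ with $\|\nu\|_{w_0}\le N^{-\eta/3}(\gamma N+1)$.*

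*Proof.* We first apply Lemma A.3 to $\mathbb EZ(Q)$. Take as separate items the cells of $Q_0$, of each $\Lambda\xi_gg$, and of each $-\Lambda\xi_g\bar g$. Let $q_i$ be the signed mass of item $i$. Its sites are its light symbols from $P$ and, if it comes from a gadget, that gadget. Every cell of a gadget has a new end, so no item has more than two sites.

Put $z(m)=n^{|m|}\mathbb E[q^m]\,[m]$. By the multinomial theorem, $\mathbb EZ(Q)=\sum_mz(m)/m!$. Multisets with no common site involve independent variables and share only heavy symbols and blanks. So $z$ is multiplicative on them.

Use the norm $\|\cdot\|_w$ with $w=\alpha/(60\Lambda n\sigma)$, and the weights $\lambda_i=nw\max_\xi|q_i|$. By (4), $w\ge w_0$. A gadget has load at most $4\Lambda\sigma nw$. By (c), $\sum_{\text{free columns }v}s_v\le W/\alpha$, and symmetrically for rows. So a light symbol has load at most $(\sigma+2\Lambda\sigma+2\Lambda\sigma/\alpha)nw$. Both loads are at most $1/12$, and $\sum_i\lambda_i\le10\Lambda nw$.

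The lemma also applies to $Z(P_b)$, with total weight at most $2nw$. Subtracting the two logarithms gives

$$Z(P_b)=e^\nu\,\mathbb EZ(Q),\qquad\|\nu\|_w\le200\Lambda nw.$$

The part of $\nu$ on tables with at least three edges therefore has $w_0$-norm at most

$$200\Lambda nw\,(w_0/w)^3=N^{\eta/2+o(1)}n^3\sigma^2\le N^{-\eta/2+o(1)}(\gamma N+1).$$

It remains to examine smaller tables. Blanking all symbols that are not heavy sends $Q$ and $P_b$ to the same measure. So $Z(P_b)$ and $\mathbb EZ(Q)$ agree on tables with at most one edge. Hence $\nu$ vanishes on those tables, and its two-edge part is that of $Z(P_b)-\mathbb EZ(Q)$.

Call an ordinary symbol *small* if it is not heavy. Its *profile* is the vector of its masses to each heavy symbol, with one more coordinate for all its remaining mass. The table of two cells is determined by their blanked images and by whether they share a small row, a small column, or both. By inclusion–exclusion, once the blanked measure is fixed, the two-edge part of $Z$ is an affine function of three statistics:

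- the sum of the tensor squares of the profiles of small rows;
- the same sum for small columns;
- the sum $D$ of the squared masses of cells with two small ends.

A symbol in $K$ has the same profile in $Q$ as in $P$. A free symbol $v$ with profile $\mathbf p$ is replaced by symbols with profiles $\beta_v\mathbf p$, $\Lambda\xi_{g_e}(P(e)/s_v)\mathbf p$ for open $e\ni v$, and $\Lambda\xi_{g_v}\mathbf p$. By the choice of $c_v$, their tensor squares have expected sum $\mathbf p\otimes\mathbf p$. So the first two statistics match in expectation.

For $D$, inner cells that are not open are unchanged, and $g_e$ restores $P(e)^2$ in expectation. The column gadgets add an excess of

$$\sum_vc_vs_v^2\sum_{x\in K}\frac{Q_0(x,*)^2}{W^2}\le2\sigma W\cdot\frac{\sigma}{W}=2\sigma^2.$$

The row gadgets add at most as much. The coefficient of $D$ is $n^2/2$ times a signed sum of four tables. So the two-edge part of $\nu$ has $w_0$-norm at most $8w_0^2n^2\sigma^2$. The claim follows from (4). □

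Write $Q=Q^+-Q^-$ for the positive and negative parts.

**Lemma A.6.** $\mathbb E\|\mathcal L(Q)-\mathcal L(Q^+)\|_1=o(1)$.

*Proof.* Only cells $a$ in the support of some $\bar g$ can be negative. Such a cell has one blank end, and its other end is heavy, in $K$, or blank. There are at most $N^2$ of them. For these cells, $Q(a)=Q_0(a)-U(a)$ with $U(a)=\Lambda\sum_g\xi_g\bar g(a)$. We claim that

$$\sum_gc_g\bar g(a)\le5Q_0(a),\qquad\bar g(a)\le\max\{\rho,\kappa Q_0(a)\}.\tag{5}$$

By symmetry there are three cases.

- If $a=(h,*)$ with $h$ heavy, then $Q_0(a)=\sum_{v\text{ free}}(1-\beta_v)P(v,h)$. Cell gadgets contribute at most $Q_0(a)$ to the sum, and column gadgets at most $2Q_0(a)$. The second bound follows from (a) and (c).
- If $a=(x,*)$ with $x\in K$, then $Q_0(a)$ is the open mass at $x$. The contributions are again at most $Q_0(a)$ and $2Q_0(a)$. The second bound follows from (b) and from $s_v/W\le\sigma/b=\kappa$.
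- If $a=(*,*)$, then cell, column and row gadgets contribute at most $Q_0(a)$, $2Q_0(a)$ and $2Q_0(a)$. Also $\bar g(a)\le\sigma=\kappa b\le\kappa Q_0(a)$.

Let $t_a=\frac12\max\{Q_0(a),\rho/\kappa\}$. By (5), $U(a)$ is a sum of independent terms in $[0,2\Lambda\kappa t_a]$, with mean at most $10t_a/\Lambda\le t_a/6$. The Chernoff bound gives $\Pr[U(a)>t_a]\le2^{-1/(2\Lambda\kappa)}=o(N^{-2})$. So the event $\mathcal G$ that $U(a)\le t_a$ for all $a$ has probability at least $1/2$.

Let $d(\xi)$ be the minimum, over $\xi',\xi''\in\mathcal G$, of the number of coordinates in which $\xi$ differs from both $\xi'$ and $\xi''$. Talagrand (1995, Theorem 3.1.1, with two control points) states that $\mathbb E\,2^{d(\xi)}\le\Pr(\mathcal G)^{-2}$ for any product measure. Here this bound is at most $4$.

The selected gadgets on which $\xi$ agrees with $\xi'$ or $\xi''$ contribute at most $2t_a\le Q_0(a)+\rho/\kappa$ to each $U(a)$. Hence
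$$|Q^-|\le N^2\rho/\kappa+2\Lambda\sigma\, d(\xi).$$
Since $nN^2\rho/\kappa\to0$ and $n\Lambda\sigma\to0$, Jensen's inequality gives $\mathbb Ee^{2n|Q^-|}\to1$.

Finally, $\mathcal L(Q)$ is the image under $m\mapsto[m]$ of a convolution of two measures on multisets. One is the Poisson law of intensity $nQ^+$. The other is $e^{n|Q^-|}(-nQ^-)^m/m!$, which is at $\ell^1$ distance $e^{2n|Q^-|}-1$ from the point mass at the empty multiset. Taking expectations proves the lemma. □

**Lemma A.7.** *There are random finitely supported measures $R_+,R_-\ge0$, without blanks and independent of $Q$, such that $\mathbb E|R_\pm|\le N^{-\eta/3}\gamma$ and*

$$\|\mathbb E\mathcal L(P+R_-)-\mathbb E\mathcal L(Q^++R_+)\|_1=o(1).$$

*Proof.* Since $nb\to0$, and by Lemma A.6, it suffices to treat $P_b$ and $Q$ in place of $P$ and $Q^+$, using measures $R_\pm$ that share only heavy symbols with them. If $\gamma<1/N$, then $\|\nu\|_1=o(1)$ and we take $R_\pm=0$. So assume $\gamma\ge1/N$, which gives $\|\nu\|_{w_0}\le N^{-\eta/3}\gamma n$.

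We first approximate a single edge by Poisson variables. Let $s=N^{-\eta/8}$ and $r=\lceil24/\eta\rceil$. Let $\mathbf e_j$ be the point mass at the integer $j$. Under convolution, $\mathrm{Poi}(s)=\exp(s(\mathbf e_1-\mathbf e_0))$ and $\|\mathrm{Poi}(s)-\mathbf e_0\|_1\le2s$. Thus

$$\mathbf e_1=\mathbf e_0+\frac1s\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\big(\mathrm{Poi}(s)-\mathbf e_0\big)^{i}.$$

Truncate at $i=r$ and expand. This gives a signed measure $\zeta$ on $\{0,s,\dots,rs\}\subset[0,1]$, of total mass $1$, with

$$\|\zeta\|_1\le1+2^{r+1}/s\le w_0/2,\qquad\Big\|\int\mathrm{Poi}(\lambda)\,\zeta(d\lambda)-\mathbf e_1\Big\|_1\le2^{r+2}s^r\le N^{-2}.$$

For a table $F$ with $j$ edges and $\lambda\in[0,1]^j$, let $F_\lambda$ be the measure with mass $\lambda_i/n$ on the $i$th edge. Unlabeled vertices become new symbols, and the masses of parallel edges add. The law $\mathcal L(F_\lambda)$ is the image of $\bigotimes_i\mathrm{Poi}(\lambda_i)$ under a map that sends $(1,\dots,1)$ to $F$. Therefore

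$$\Big\|\int\mathcal L(F_\lambda)\,\zeta^{\otimes j}(d\lambda)-F\Big\|_1\le(1+N^{-2})^j-1\le2^jN^{-2}.$$

Let $\pi$ be the finite signed measure on pairs $(F,\lambda)$ that equals $\nu_F\,\zeta^{\otimes|F|}$ over each $F$. Put $\nu'=\int\mathcal L(F_\lambda)\,d\pi$. Then $\|\nu'-\nu\|_1\le N^{-2}\|\nu\|_{w_0}=o(1)$.

Summing coefficients is a continuous algebra homomorphism, and it takes the value $1$ on both $\mathcal L(P_b)$ and $\mathbb E\mathcal L(Q)$. So $\sum_F\nu_F=0$, and $\pi$ has total mass $0$.

Let $R_\pm$ be the sum of $F_\lambda$ over a Poisson process with intensity $\pi^\pm$, using separate new symbols for each point. Then
$$\mathbb E\mathcal L(R_\pm)=\exp\int(\mathcal L(F_\lambda)-1)\,d\pi^\pm.$$
It follows that $\mathbb E\mathcal L(R_+)=e^{\nu'}\mathbb E\mathcal L(R_-)$. By Lemma A.5,

$$\mathbb E\mathcal L(Q+R_+)=e^{\nu'-\nu}\,\mathbb E\mathcal L(P_b+R_-),$$

which proves the approximation. Finally,

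$$n\,\mathbb E|R_\pm|\le\sum_F|\nu_F|\,|F|\,(w_0/2)^{|F|}\le\|\nu\|_{w_0}\le N^{-\eta/3}\gamma n.\qquad\square$$

*Proof of Theorem 4.2.* Let $P'$ and $Q'$ be the normalizations of $P+R_-$ and $Q^++R_+$. Both measures have mass at least $1$, so their Poisson samples have at least $N$ points with probability $1-o(1)$. Keeping $N$ uniformly chosen edges and forgetting the labels produces the histogram of $N$ draws from the normalized measure. By Lemma A.7, the averaged histogram laws of $P'$ and $Q'$ are within $o(1)$.

By Markov's inequality, $|R_-|\le\gamma$ with probability $1-o(1)$. In that event $P'\in\mathcal N_\gamma(P)$.

We next compare $Q'$ with $P^\tau$. Apart from the extra mass $b$, the measure $Q_0$ is the law of $(X,Y)$ after random blanking. Let $\chi_X$ indicate that $X$ lies in the window and is not blanked. Put $\tilde X=X^\tau$ if $\chi_X=1$ or $X^\tau$ is a heavy symbol of $P$, and put $\tilde X=*$ otherwise. Define $\chi_Y$ and $\tilde Y$ likewise, and let $\tilde P$ be the law of $(\tilde X,\tilde Y)$. It has at most $2/\tau\le2N^{7/4}$ ordinary symbols.

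By Lemma A.4, touched symbols below the window have total probability at most $N^{-\theta}$. Merging moves only symbols of probability below $\tau$, and it moves mass less than $\tau$ onto a heavy symbol on each side. So $\|Q_0-\tilde P\|_1\le b+2N^{-\theta}+4\tau$.

We also have $\mathbb E\|Q^+-Q_0\|_1\le8/\Lambda$ and $\mathbb E|R_+|\le N^{-\eta/3}$. By Markov's inequality, with probability $1-o(1)$,

$$\mathrm{TV}(Q',\tilde P)\le(\ln N)^{-3/2}.$$

Fix such a realization of $Q'$.

For general $f$, blank the window symbols in $\tilde P$. This moves mass at most $2/J$. It yields a coordinatewise function of $(X^\tau,Y^\tau)$, whose information is at most $I_f(P^\tau)$. For large $J$, Lemma A.2 and (3) give (2) under $Q'$ with probability at least $1-\delta-2/(3k)$.

For Shannon information, apply Lemma A.2 to $\tilde P$ itself. The term $\Delta$ tends to $0$. Since each flag equals $1$ with probability at most $2/J$, for large $J$ we have

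$$I(\tilde P)\le I(X^\tau,\chi_X;Y^\tau,\chi_Y)\le I(P^\tau)+H(\chi_X)+H(\chi_Y)\le I(P^\tau)+\varepsilon/2.$$

In both cases, the failure probability averaged over $P'$ is at most $\delta+2/(3k)+o(1)$. Hence some realization in $\mathcal N_\gamma(P)$ has failure probability at most $\delta+1/k$. □

### A.3. Proof of Theorem 4.3

*Proof.* We use a sample compression argument (Littlestone & Warmuth, 1986). Take $\gamma=u_0/4$ from (3), and $C=4/\gamma^2$. Let $P^\tau$ live on $[j]\times[j']$, where $j,j'\le1/\tau$. Let $\mathcal F$ consist of its sets $\Gamma_t$ and of all events that depend on one coordinate. Then $|\mathcal F|\le\tau^{-2}+1+2^{1+1/\tau}=e^{o(N)}$.

A *labeling* chooses sample indices $i_1,\dots,i_{j-1}$. It maps a row $x$ to the least $a$ with $x=X_{i_a}$, or to $j$ if there is none. It treats columns likewise. There are at most $N^{2/\tau}=e^{\gamma^2N/2}$ labelings.

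The certificate accepts if some labeling gives every set in $\mathcal F$ an empirical frequency within $2\gamma$ of its probability under $P^\tau$. This event depends only on the histogram. The output is $I_f(P^\tau)-\varepsilon\Phi_f(N)$ on acceptance and $0$ otherwise.

For validity, let the source be any $Q$. Fix the indices of a labeling and condition on those samples, of which there are at most $2/\tau\le\gamma N$. The other samples are independent of the resulting maps. Apply Hoeffding's inequality and a union bound over labelings and sets. Except with probability $2|\mathcal F|e^{-\gamma^2N/2}=o(1)$, every empirical frequency is within $2\gamma$ of its probability under the corresponding image of $Q$.

On acceptance, some coordinatewise image of $Q$ is then within $4\gamma$ of $P^\tau$ on all of $\mathcal F$. Since $1/\tau\le3N/4$, Lemma A.1, (3) and data processing show that the output is at most $I_f(Q)$.

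Under $P'\in\mathcal N_\gamma(P)$, the rows $1,\dots,j-1$ and the columns $1,\dots,j'-1$ each have probability at least $\tau/2$. They all appear with probability $1-o(1)$, and then the map to $(X^\tau,Y^\tau)$ is a labeling. The image of $P'$ under this map is within $\gamma$ of $P^\tau$. By Hoeffding's inequality, the certificate accepts with probability $1-o(1)$. □

### A.4. Proof of Theorem 4.4

*Proof.* Let $r=\lceil4/\eta\rceil$. For a vector $z$, write $p_j(z)=\sum_iz_i^j$. The vector $q^{\otimes r}$ has at least $r$ distinct positive entries. In $r$ such coordinates, the Jacobian of $(p_1,\dots,p_r)$ is a nonsingular Vandermonde matrix up to row scaling. The inverse function theorem gives a nonnegative vector $z$ with $p_1(z)<1$ and $p_j(z)=p_j(q^{\otimes r})$ for $2\le j\le r$.

Power sums multiply under tensor products. Choose $m$ so that $q'=z^{\otimes m}$ has mass at most $u_0/8$, and put $\ell=rm$. Then $q'$ and $q^{\otimes\ell}$ have the same $p_2,\dots,p_r$.

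Call a value of $X_0$ or $Y_0$ *rare* if its probability is below $\sigma=N^{-1-\eta/2}$. Define $Q$ by changing how rare values are reported. A rare value $v$ yields $(v,i)$ with probability $q'_i$, and a blank with the remaining probability.

Consider at most $r$ occurrences of one rare value, and any partition of them. The probability that the reports agree within every block is the product of $p_j$ over the block sizes $j\ge2$. This is the same under $P$ and $Q$. By Möbius inversion over partitions, the pattern of equalities has the same law under both.

Given the samples of $(X_0,Y_0)$, the patterns for different values are independent, and together they determine the histogram. Some rare value occurs more than $r$ times with probability at most $2N^{r+1}\sigma^r\le2/N$. So the histogram laws of $P$ and $Q$ are within $2/N$.

Let $\psi$ blank every report whose first component is rare. Reports of $P$ that it keeps have probability at least $\sigma q_{\min}^\ell\ge\tau$, where $q_{\min}$ is the least positive entry of $q$. Hence $\psi(X)=\psi(X^\tau)$ except with probability at most $\tau$, and likewise for $Y$.

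Let $\tilde P$ be the law of $(\psi(X^\tau),\psi(Y^\tau))$. Then $I_f(\tilde P)\le I_f(P^\tau)$ and $\mathrm{TV}(Q,\tilde P)\le u_0/4+2\tau$. Lemma A.2 and (3) finish the proof. □

### A.5. Proof of Proposition 4.5

*Proof.* Put $n=N/2$ and $d=n/M$. Then $d\to0$, $\gamma=o(d^2)$ and $nd^2\to\infty$. The certificate takes a random subsample of size $\mathrm{Poi}(n)$, which is available with probability $1-o(1)$. Otherwise it outputs $0$.

Let $N_i$ count the cells seen exactly $i$ times, and put
$$T=N_1-4N_2/d+6N_3/d^2.$$
Let $V$ be the number of points in repeated rows plus the number in repeated columns. Fix a small $u>0$. The certificate accepts if $T\le un$ and $V\le3dn$.

For an arbitrary source $Q$, write $\lambda_e=nQ(e)$ for cells and $\lambda_v=nQ(v)$ for symbols. Then

$$\mathbb ET=\sum_e\lambda_ee^{-\lambda_e}(1-\lambda_e/d)^2,\qquad\mathbb EV=\sum_v\lambda_v(1-e^{-\lambda_v}).$$

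Cell counts are independent, and $(\lambda/d)^2\le2+2(1-\lambda/d)^2$. Therefore

$$\operatorname{Var}T\le\sum_ee^{-\lambda_e}\Big(\lambda_e+\frac{8\lambda_e^2}{d^2}+\frac{6\lambda_e^3}{d^4}\Big)\le\frac{21(n+\mathbb ET)}{d^2}.$$

For $Z\sim\mathrm{Poi}(\lambda)$, the Poisson Poincaré inequality states that $\operatorname{Var}g(Z)\le\lambda\,\mathbb E(g(Z+1)-g(Z))^2$. Applied to each symbol with $g(Z)=Z\mathbf 1\{Z\ge2\}$, it gives $\operatorname{Var}V\le8\,\mathbb EV$.

By Chebyshev's inequality, a source with $\mathbb ET\ge2un$ or $\mathbb EV\ge4dn$ is accepted with probability $o(1)$. Consider any other source. Its cells with $\lambda_e<d/2$ have mass at most $16u$, and its symbols with $\lambda_v>d/u$ have total mass at most $8u$. So its density ratio is at least $u^2M/2$ on mass at least $1-24u$. The negative part of the log density ratio has mean at most $1/e$. Hence, for small $u$ and large $N$,

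$$I(Q)\ge(1-24u)\ln(u^2M/2)-1\ge(1-\varepsilon)\ln M.$$

Outputting $(1-\varepsilon)\ln M$ on acceptance and $0$ otherwise is therefore valid.

Under $P$, we have $\mathbb ET=0$ and $\mathbb EV\le2dn$. A Poisson sample from $P'\in\mathcal N_\gamma(P)$ can be coupled to one from $P$ with $2\gamma n$ expected insertions and deletions. Each changes $T$ by $O(d^{-2})$ and $V$ by at most $4$. The expected total changes are $o(n)$ and $o(dn)$, so the certificate accepts with probability $1-o(1)$. □

### A.6. Proof of Corollary 4.6

*Proof.* Suppose $\tau\ge e^{-t\ell}$ for a fixed $t<h$, and let $X$ have entropy rate $h$. By the Shannon–McMillan–Breiman theorem, $X^\tau$ takes its merged value with probability $1-o(1)$. It has $e^{O(\ell)}$ values, so $I(P^\tau)\le H(X^\tau)=o(\ell)$.

Also $\ln(2kN^2)=O(\ell)$. Parts 1 and 2 now follow from Theorems 4.2 and 4.4 with small $\eta$. The three cases use $t=(3/2+\eta)R$, $t=(1+\eta)R+c/2$ and $t=(1+\eta)R$.

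If $R>h$ and $\tau=C\ln N/N$, the same ergodic theorem gives $(X^\tau,Y^\tau)=(X,Y)$ with probability $1-o(1)$. By Fano's inequality, $I(P^\tau)=I(P)-o(\ell)=\iota\ell+o(\ell)$. Theorem 4.3 gives part 3. □
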